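\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Xt}{\widetilde X}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\lab}{{\rm lab}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{Sharp efficiency bounds for score-aware prediction-powered inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score-aware nonparametric estimator of Lu, He and Li reduces the covariates and an external prediction to a scalar index before using them to estimate generalized linear model (GLM) coefficients. Its asymptotic covariance trace never exceeds that of the labelled-only estimator, but its distance from optimality is unknown when the index is insufficient. We find the worst case. Suppose that the outcome and the prediction follow GLMs in jointly elliptical predictors, that the index is nonconstant, and that the spline space becomes dense. The trace efficiency relative to optimal prediction-powered inference is then at least $(1+\rho)/2$, where $\rho$ is the labelled fraction. This is sharp for logistic and Poisson regression, even if the index is replaced by any linear reduction of less than full rank. For logistic regression with a centred linear predictor and Gaussian scale mixtures, such as the multivariate $t$, the worst efficiency over all dimensions at $\rho=0$ is exactly $1/\sqrt2$. Without ellipticity, we strengthen the trace guarantee to an inequality involving the matrix geometric mean. Apart from boundary cases, this inequality describes exactly which covariance matrices the estimator can have in linear regression.
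\end{abstract}

\section{Introduction}

Prediction-powered inference (PPI) combines a labelled sample with a second sample in which only covariates and predictions are available (Angelopoulos et al., 2023a). Its optimal form involves the conditional mean of the outcome given the covariates and the prediction (Ji et al., 2025), as in the theory of missing data (Robins et al., 1994). To avoid this multivariate regression, Lu et al.\ (2026) proposed the score-aware nonparametric (SAN) estimator. It forms a scalar index from an augmented generalized linear model (GLM) and then tunes a spline in that index by minimizing the asymptotic covariance trace.

Lu et al.\ (2026) proved two results on efficiency. The trace is never larger than that of the labelled-only estimator. Moreover, the index is sufficient under ellipticity, a single-index condition and a nondegeneracy condition; they verified the first two for a model with Gaussian predictors. Related work minimizes variance over a working class (Rubin and van der Laan, 2008; Angelopoulos et al., 2023b), calibrates a scalar prediction (van der Laan and van der Laan, 2026), or identifies when summarizing a prediction causes no loss (Zhang et al., 2026). We know of no result that bounds the loss from an insufficient index by a constant multiple of the optimal variance.

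We give three answers to the question of how large this loss can be. First, we replace the Gaussian predictors in the model of Lu et al.\ (2026) by arbitrary elliptical ones. The single-index condition can then fail, yet a growing spline space brings SAN within a factor of two of the optimum, in every dimension. A matching example shows that additional linear indices cannot improve this factor. Second, for logistic regression with a centred linear predictor, we show that the sharp factor over Gaussian scale mixtures is $\sqrt2$. Degenerate cases aside, logistic regression has factor one only for Gaussian predictors. Third, we remove ellipticity and characterize, up to boundary cases, the covariance matrices that SAN can have in linear regression. In particular, SAN can raise the variance of a coefficient by almost one third of the total available trace reduction, and never by more than one third.

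In what follows, $|\cdot|$ is the Euclidean norm and $\|V\|=(\E|V|^2)^{1/2}$. The relations $\succeq$ and $\succ$ refer to the positive semidefinite order. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

\section{Prediction-powered inference with a scalar index}

\subsection{Data, target and index}

We observe $n$ independent copies of $(Y,f,X)$ and, independently, $N$ independent copies of $(f,X)$, with $n/(n+N)\to\rho\in[0,1)$. Here $Y$ is the outcome, $f$ is a scalar prediction, and $X\in\mathbb R^{p-1}$ with $p\ge2$. For a prespecified one-to-one transformation $\tau$, put
\[
\Xt=(1,X^\top)^\top,\qquad Q=\{\tau(f),X^\top\}^\top,\qquad \Qt=(1,Q^\top)^\top .
\]
Let $A$ be the cumulant function of the working GLM, twice continuously differentiable with $A''>0$ on $\mathbb R$. The target $\theta^*$ and the index $S$ are defined by
\begin{align}
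\E\{\Xt(Y-\mu)\}&=0, & \mu&=A'(\Xt^\top\theta^*),\nonumber\\
\E\{\Qt(Y-S)\}&=0, & S&=A'(\Qt^\top\gamma^*).\label{eq:aug}
\end{align}
Write $m=\E(Y\mid Q)$, $\psi=\Xt(Y-\mu)$, $J=\E\{A''(\Xt^\top\theta^*)\Xt\Xt^\top\}$ and $z=J^{-1}\Xt$. We always assume that both equations have unique solutions, that $J$ is nonsingular, that $\E\{|\Xt|^2(1+Y^2+\mu^2)\}<\infty$, and that $Y$ is not a function of $Q$.

\subsection{Predicted scores and relative efficiency}

Let $h$ be a square-integrable $\mathbb R^p$-valued function of $Q$. After expanding the covariance formula in Section 2.2 of Lu et al.\ (2026), the PPI estimator with predicted score $(1-\rho)h$ has asymptotic covariance
\[
\Sigma(h)=\rho\Sigma_\lab+(1-\rho)R(h),\qquad
R(h)=J^{-1}\Cov(\psi-h)J^{-1},\qquad \Sigma_\lab=R(0).
\]
Conditioning on $Q$ gives
\begin{equation}
R(h)=R_\opt+\Cov\{z(m-\mu)-J^{-1}h\},\qquad
R_\opt=\E\{\Var(Y\mid Q)zz^\top\}.
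\label{eq:split}
\end{equation}
The optimal PPI covariance is therefore $\Sigma_\opt=\rho\Sigma_\lab+(1-\rho)R_\opt$.

At the population level, SAN minimizes $\tr R(h)$ over
\begin{equation}
h=\Xt\{\beta\mu+g(S)\},
\label{eq:class}
\end{equation}
where $\beta\in\mathbb R$ and $g$ lies in a $K$-dimensional spline space containing the linear functions. Denote the resulting matrices by $R_K$ and $\Sigma_K$. For fixed $K$, and under their regularity conditions, Theorem 1 of Lu et al.\ (2026) states that the SAN estimator is asymptotically normal with covariance $\Sigma_K$. Redundant basis columns are removed, as in their Remark 1. All our results concern these population matrices.

We write $K=\infty$ when $g$ ranges over all functions with $\E\{|\Xt|^2g(S)^2\}<\infty$. Define the loss factor and the efficiency by
\[
\Lambda_K=\frac{\tr R_K}{\tr R_\opt},\qquad e_K=\frac{\tr\Sigma_\opt}{\tr\Sigma_K}.
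\]
Then $\Lambda_K\ge\Lambda_\infty$ for every $K$, and $\Lambda_K\to\Lambda_\infty$ if the spline spaces become dense in this weighted $L^2$ space. They do so when $S$ lies in a compact interval on which the knot spacing tends to zero, because splines then approximate continuous functions uniformly. Since $\tr R_\opt\le\tr R_K\le\tr\Sigma_\lab$, we have
\begin{equation}
e_K\ge\rho+(1-\rho)/\Lambda_K,
\label{eq:eff}
\end{equation}
with equality when $\rho=0$.

\section{Efficiency under elliptical predictors}

\subsection{A sharp factor of two}

The following model extends the Gaussian model for modality mismatch and distributional shift in Remark 2 of Lu et al.\ (2026). The auxiliary predictors $W$ reach the analyst only through $f$.

\begin{assumption}\label{ass:model}
The vector $Z=(X^\top,W^\top)^\top$ is elliptical with a finite nonsingular covariance matrix, and
\[
\E(Y\mid Z)=A'(\eta),\qquad \eta=\delta_0+\delta^\top Z,\qquad
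\tau(f)=\widetilde\delta_0+\widetilde\delta^\top Z .
\]
Moreover, $\Cov(Q)$ is nonsingular and $\Cov(Q,\eta)\ne0$.
\end{assumption}

The prediction coefficients need not be close to the outcome coefficients, and $X$ may be correlated with $W$. The last condition excludes a constant index. We call the model logistic or Poisson when $A$ is the corresponding cumulant function and $Y$ given $Z$ is Bernoulli or Poisson.

Let $T$ be the best affine predictor of $\eta$ from $Q$. The next proposition follows from the direction recovery argument of Li and Duan (1989) and standard properties of elliptical laws (Cambanis et al., 1981).

\begin{proposition}\label{prop:index}
Under Assumption~\ref{ass:model}, $S$ is a strictly increasing function of $T$, and $\eta-T$ is symmetric about zero given $Q$. The conditional mean $m$ is a function of $S$ and the Mahalanobis radius $|\Cov(Q)^{-1/2}(Q-\E Q)|$.
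\end{proposition}

The augmented GLM thus finds the correct direction. What it discards is the radius, which carries information about the size of $\eta-T$. The cost of doing so is bounded.

\begin{theorem}\label{thm:two}
Under Assumption~\ref{ass:model}, $\Lambda_\infty\le2$ and $e_\infty\ge(1+\rho)/2$.
\end{theorem}

The proof rests on the fact that $A'(T)$ is a conditional median of $A'(\eta)$, together with the inequality between mean and median of Hotelling and Solomons (1932).

For the converse we allow many more scores than \eqref{eq:class}. Let $\mathcal H_r$ contain every square-integrable $h$ for which there is a matrix $B\in\mathbb R^{(p-1)\times p}$ such that each component of $h$ is a polynomial in $Q$ of degree at most $r$, with coefficients that are arbitrary measurable functions of $BQ$.

\begin{theorem}\label{thm:lower}
Fix $p\ge2$, $r\ge1$, $\rho\in[0,1)$ and $\epsilon>0$. There are a logistic model and a Poisson model satisfying Assumption~\ref{ass:model}, with bounded $Z$ and two auxiliary predictors, in which
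\[
R(h)\succeq(2-\epsilon)R_\opt,\qquad
\frac{\tr\Sigma_\opt}{\tr\Sigma(h)}\le\frac{1+\rho}{2}+\epsilon
\qquad\text{for all }h\in\mathcal H_r .
\]
In both models, $\mathcal H_r$ contains all the scores \eqref{eq:class}, for every $K\le\infty$.
\end{theorem}

The first inequality holds in all contrasts at once. Hence the factor two cannot be lowered by choosing the index differently, by using $p-1$ linear indices, or by tuning each coefficient separately. By Proposition~\ref{prop:index}, letting $g$ depend on one further, quadratic index removes the loss at the population level.

\subsection{Gaussian scale mixtures}

The predictors in the proof of Theorem~\ref{thm:lower} are uniform on a sphere. More common elliptical models, including the multivariate $t$, are Gaussian scale mixtures: $Z=\E Z+\sigma G$, where $G$ is centred Gaussian and $\sigma>0$ is independent of $G$. For these the sharp constant is smaller.

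\begin{theorem}\label{thm:root}
Consider the logistic models that satisfy Assumption~\ref{ass:model} and $\E\eta=0$.

(i) If $Z$ is a Gaussian scale mixture, then $\Lambda_\infty\le\sqrt2$ and $e_\infty\ge\rho+(1-\rho)/\sqrt2$.

(ii) Over these models in all dimensions, the supremum of $\Lambda_\infty$ equals $\sqrt2$ when $Z$ ranges over Gaussian scale mixtures, and equals $2$ when $Z$ ranges over all elliptical laws.
\end{theorem}

In the setting of part (i), SAN with a growing spline space is more than $70\%$ efficient, whatever the mixing distribution, the signal strength and the number of covariates. Part (ii) shows that the gap between $2$ and $\sqrt2$ comes from the law of the predictors and not from the centring.

The proof of part (i) cannot use the median $A'(T)$ itself. Instead we construct a single function of $T$, kept away from zero and one by a suitable margin, that is within a factor $\sqrt2$ of the best predictor at every scale $\sigma$ simultaneously.

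\begin{remark}
The suprema in part (ii) are approached as $p\to\infty$. They show that the bound on $e_\infty$ in part (i) is sharp at $\rho=0$; we do not claim this for $\rho>0$. We also do not know whether part (i) remains true when $\E\eta\ne0$.
\end{remark}

\subsection{Case of full efficiency}

Proposition 2 of Lu et al.\ (2026) permits any elliptical law for $Q$. In the logistic version of Assumption~\ref{ass:model}, however, their Gaussian example is essentially the only one in which the index is sufficient.

\begin{proposition}\label{prop:rigid}
Consider a logistic model satisfying Assumption~\ref{ass:model}. Suppose that $\Var(\eta-T)>0$ and that $Z$ has no atom at its mean. Then $e_\infty=1$ if and only if $Z$ is Gaussian.
\end{proposition}

\section{Attainable covariance matrices without ellipticity}

We now drop Assumption~\ref{ass:model}. Write
\[
\Delta=\Sigma_\lab-\Sigma_\opt,\qquad D=\Sigma_K-\Sigma_\opt
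\]
for the excess covariances of the labelled-only and SAN estimators. Both are positive semidefinite, and the guarantee of Lu et al.\ (2026) is $\tr D\le\tr\Delta$. For $\Delta\succ0$, the matrix geometric mean (Pusz and Woronowicz, 1975; Ando, 1979) is
\[
\Delta\#D=\Delta^{1/2}(\Delta^{-1/2}D\Delta^{-1/2})^{1/2}\Delta^{1/2}.
\]

\begin{theorem}\label{thm:region}
(i) For every working GLM and every $K\le\infty$, if $\Delta\succ0$ then
\begin{equation}
\tr D\le\tr(\Delta\#D).
\label{eq:geo}
\end{equation}

(ii) Conversely, prescribe positive definite $p\times p$ matrices $\Sigma_\lab$, $\Sigma_K$ and $\Sigma_\opt$ such that
\[
\Sigma_\opt\succ\rho\Sigma_\lab,\qquad \Delta\succ0,\qquad D\succ0,\qquad \tr D<\tr(\Delta\#D).
\]
There is a linear regression problem with bounded data that has exactly these three matrices, for every $K\le\infty$. In this problem, $m=g(\alpha^\top Q)$ and $\Cov(\alpha^\top Q,m)\ne0$ for some $g$ and $\alpha$.
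\end{theorem}

Because $\Delta\#D\preceq(\Delta+D)/2$, inequality \eqref{eq:geo} strengthens the trace guarantee. It uses the score-aware form of \eqref{eq:class}, in which $h$ and $\psi$ are both multiples of $\Xt$. The four conditions in part (ii) are strict versions of necessary ones, so only boundary cases are left open.

The problem in part (ii) satisfies the single-index and nondegeneracy conditions of Lu et al.\ (2026), and lacks only ellipticity. Taking $D=(1-\epsilon)\Delta$ and $\Sigma_\opt$ close to $\rho\Sigma_\lab$ makes $e_\infty$ arbitrarily close to its trivial lower bound $\rho$. We can also determine how much a single contrast can be harmed.

\begin{corollary}\label{cor:third}
For every working GLM, every $K\le\infty$ and every unit vector $c$,
\[
c^\top(\Sigma_K-\Sigma_\lab)c\le\tfrac13\tr(\Sigma_\lab-\Sigma_\opt).
\]
The constant $1/3$ is best possible, already for linear regression with $p=2$.
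\end{corollary}

For example, when $\rho=0$, the matrices $\Sigma_\lab$, $\Sigma_K$ and $\Sigma_\opt$ can be arbitrarily close to $\operatorname{diag}(1,8)$, $\operatorname{diag}(4,2)$ and $0$. The trace then falls from nine to six, while the variance of the first coefficient quadruples.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Ando, T. (1979). Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra Appl.} 26, 203--241.

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. \emph{J. R. Statist. Soc. B} 36, 99--102.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023a). Prediction-powered inference. \emph{Science} 382, 669--674.

Angelopoulos, A. N., Duchi, J. C. and Zrnic, T. (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

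Cambanis, S., Huang, S. and Simons, G. (1981). On the theory of elliptically contoured distributions. \emph{J. Multivariate Anal.} 11, 368--385.

Hotelling, H. and Solomons, L. M. (1932). The limits of a measure of skewness. \emph{Ann. Math. Statist.} 3, 141--142.

Ji, W., Lei, L. and Zrnic, T. (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17, 1009--1052.

Lu, X., He, X. and Li, B. (2026). Score-aware nonparametric adaptation of prediction-powered inference. arXiv:2611.31138.

Pusz, W. and Woronowicz, S. L. (1975). Functional calculus for sesquilinear forms and the purification map. \emph{Rep. Math. Phys.} 8, 159--170.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Am. Statist. Assoc.} 89, 846--866.

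Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization. \emph{Int. J. Biostat.} 4, Article 5.

van der Laan, L. and van der Laan, M. (2026). Calibeating prediction-powered inference. arXiv:2604.21260.

Zhang, M., Zhang, J. and He, X. (2026). Beyond point predictions: Distribution-informed prediction-powered inference. arXiv:2609.32006.
\par\endgroup

\clearpage
\section*{Supplementary material}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

We prove the results in the order in which they were stated. One technical lemma is deferred to Section~\ref{sec:lemma}.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:index}}

Standardize $Z$ to a spherical vector $(U_1,U_2,\ldots)$ with identity covariance. Rotate it so that $Q$ is an invertible affine function of $U=(U_1,\ldots,U_p)^\top$ and
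\begin{equation}
T=\E\eta+aU_1,\qquad \eta=T+bU_{p+1},\qquad a>0,\quad b\ge0.
\label{eq:coords}
\end{equation}
The term $bU_{p+1}$ is absent if $Z$ has dimension $p$. Changing the sign of $U_{p+1}$ preserves the joint law, which gives the conditional symmetry. So does rotating $U$, and hence the law of $U_{p+1}$ given $U$ depends only on the Mahalanobis radius $|U|$. Thus $m$ is a function of $(U_1,|U|)$.

By sphericity, $\E(U\mid\eta)=(a,0,\ldots,0)^\top(\eta-\E\eta)/\Var(\eta)$. Since $A'$ is strictly increasing, $\Cov(U,Y)=\Cov\{U,A'(\eta)\}$ is a positive multiple of $(1,0,\ldots,0)^\top$. Write $S=A'(v_0+v^\top U)$. Equation \eqref{eq:aug} gives $\Cov(U,S)=\Cov(U,Y)$, so $v\ne0$. The same argument shows that $\Cov(U,S)$ is a positive multiple of $v$. Therefore $S=A'(v_0+v_1U_1)$ with $v_1>0$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

By Proposition~\ref{prop:index}, every square-integrable score $h=\Xt\{g(T)-\mu\}$ has the form \eqref{eq:class} with $K=\infty$. Hence
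\begin{equation}
\tr R_\infty\le\E[|z|^2\{Y-g(T)\}^2],\qquad
\tr R_\opt=\E\{|z|^2\Var(Y\mid Q)\}.
\label{eq:reduce}
\end{equation}
Let $\mathcal F$ be generated by $Q$ and $|\eta-T|$. Given $\mathcal F$, the variable $A'(\eta)$ takes the values $A'(T\pm|\eta-T|)$ with equal probability. Let $2d$ be their distance. Their midpoint is $\E(Y\mid\mathcal F)$, and $A'(T)$ lies between them. Thus
\[
\{\E(Y\mid\mathcal F)-A'(T)\}^2\le d^2=\Var\{A'(\eta)\mid\mathcal F\}\le\Var(Y\mid\mathcal F).
\]
It follows that
\[
\E[\{Y-A'(T)\}^2\mid Q]\le2\E\{\Var(Y\mid\mathcal F)\mid Q\}\le2\Var(Y\mid Q).
\]
In particular, $\Xt A'(T)$ is square integrable. Take $g=A'$ in \eqref{eq:reduce} and apply \eqref{eq:eff}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $Z=(X^\top,W_1,W_2)^\top$ be uniform on the unit sphere in $\mathbb R^{p+1}$. For a small angle $\alpha>0$ and a large $L$, set
\[
\tau(f)=W_1,\qquad \eta=W_1+L(W_2-\cos\alpha),\qquad C=\{W_2>\cos\alpha\}.
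\]
Assumption~\ref{ass:model} holds. The score equations have unique solutions, because the population GLM losses are strictly convex and coercive. The symmetry $X\mapsto-X$ shows that $\mu=\E Y$ is constant. Since $S$ is a function of $W_1$, the scores \eqref{eq:class} belong to $\mathcal H_r$.

\step{Step 1: Concentration on the cap $C$.}
For a unit vector $c$, put $F_c=(c^\top\Xt)Y$ and $F_c^0=(c^\top\Xt)A'(\eta)1_C$. Then $\|F_c^0\|\le\|F_c\|$, and
\[
\|F_c-F_c^0\|^2=\E\{(c^\top\Xt)^2\Var(Y\mid Z)\}+\E\{(c^\top\Xt)^2A'(\eta)^2(1-1_C)\}.
\]
Fix $\alpha$ and let $L\to\infty$. The limits below are uniform in $c$. The second term tends to zero by dominated convergence. Also, $\|F_c\|$ is bounded away from zero, since $A'(\eta)\ge A'(-1)$ on $C$ and $\E(\Xt\Xt^\top1_C)\succ0$.

In the logistic model the first term tends to zero as well. In the Poisson model it equals $\E\{(c^\top\Xt)F_c\}\le\sqrt2\|F_c\|$, and $\|F_c\|\to\infty$ because $\eta\to\infty$ uniformly on a smaller cap. In both models, therefore,
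\[
\epsilon_L=\sup_c\|F_c-F_c^0\|/\|F_c\|\longrightarrow0 .
\]
Put $\zeta=\epsilon_L+\{(2r+1)\alpha/\pi\}^{1/2}$. We can make $\zeta$ arbitrarily small by choosing first $\alpha$ and then $L$. Write $\Omega=\E(Y^2zz^\top)$.

\step{Step 2: The optimal score.}
Given $Q$, the two signs of $W_2$ are equally likely and $|W_2|$ is known. Since $F_c^0=0$ when $W_2<0$, we have $\E\Var(F_c^0\mid Q)=\|F_c^0\|^2/2$. The triangle inequality gives $\E\Var(F_c\mid Q)\le(2^{-1/2}+\zeta)^2\|F_c\|^2$ for all $c$. Equivalently,
\begin{equation}
R_\opt\preceq(2^{-1/2}+\zeta)^2\Omega .
\label{eq:optcap}
\end{equation}

\step{Step 3: Scores in $\mathcal H_r$.}
Take $h\in\mathcal H_r$. We may assume that its matrix $B$ has $p-1$ orthonormal rows. Let $V$ be the coordinate of $Q$ orthogonal to these rows. Given $BQ$, the pair $(V,W_2)$ is uniform on a circle of radius at most one, so $\mathbb P(C\mid BQ)\le\alpha/\pi$.

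We can write $\Var\{c^\top(\psi-h)\}=\|F_c-v\|^2$, where $v=\mu c^\top\Xt+c^\top(h-\E h)$. Given $BQ$, the variable $v$ is a trigonometric polynomial of degree at most $r$ on this circle. By Cauchy--Schwarz on its Fourier coefficients, $v^2\le(2r+1)\E(v^2\mid BQ)$. Hence $\E(v^21_C)\le(2r+1)(\alpha/\pi)\|v\|^2$, and
\[
|\E(F_cv)|\le\|F_c^0\|\,\|v1_C\|+\|F_c-F_c^0\|\,\|v\|\le\zeta\|F_c\|\,\|v\|.
\]
Consequently $\|F_c-v\|^2\ge(1-\zeta^2)\|F_c\|^2$, that is,
\begin{equation}
R(h)\succeq(1-\zeta^2)\Omega .
\label{eq:hcap}
\end{equation}
Together with \eqref{eq:optcap}, this proves the first inequality of the theorem.

For the second, note that $z=z_0\{1,(p+1)X^\top\}^\top$ for a constant $z_0>0$, so $z_0\le|z|\le(p+2)z_0$. The correlation bound above also applies to $F_c=Y$ and $v=1$, and gives $\mu\le\zeta\|Y\|$. Therefore
\[
(1-\zeta^2)\tr\Omega\le\tr\Sigma_\lab=\|z(Y-\mu)\|^2\le\{1+(p+2)\zeta\}^2\tr\Omega .
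\]
Combining this with \eqref{eq:optcap} and \eqref{eq:hcap} shows that $\tr\Sigma_\opt/\tr\Sigma(h)\le\rho+(1-\rho)/2+O(\zeta)$, uniformly in $h$. \qed

\subsection{Proof of Theorem~\ref{thm:root}}

The following lemma is proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be standard normal and let $\lambda>0$. Put $s=(1+\lambda^2)^{-1/2}$ and $x=\bar\Phi(\lambda|\xi|)$. For $\omega=1$ or $\omega=\xi^2$, let $b_\omega=\E\{\omega x(1-x)\}$. Then $b_1=\arcsin(s/\sqrt2)/\pi$, and for both weights

(i) $b_\omega\ge3s^3/16$;

(ii) $\E\{\omega(x-q)^2\}\le(\sqrt2-1)b_\omega$ whenever $s^2/4\le q\le s^2/3$.
\end{lemma}

\step{Step 1: Construction of the predictor.}
In the coordinates \eqref{eq:coords}, we have $T=a\sigma\xi$ and $\eta=T+b\sigma\xi'$, where $\xi$ and $\xi'$ are independent standard normal variables, independent of $\sigma$. The logistic distribution is a Gaussian scale mixture (Andrews and Mallows, 1974): there is a positive random variable $\ell$ such that $A'(t)=\E_\ell\Phi(t/\ell)$ for all $t$. Thus
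\[
m^*=\E(Y\mid Q,\sigma)=\E_\ell m_\ell,\qquad
m_\ell=\Phi\{T/(b^2\sigma^2+\ell^2)^{1/2}\}.
\]
Define
\[
q=\frac{b^2}{3(a^2+b^2)},\qquad
g_\ell(T)=\min[\max\{\Phi(T/\ell),q\},1-q],\qquad g=\E_\ell g_\ell .
\]
The function $g$ does not depend on $\sigma$. We will show that
\begin{equation}
\E[|z|^2\{m^*-g(T)\}^2]\le(\sqrt2-1)\E\{|z|^2m^*(1-m^*)\}.
\label{eq:goal}
\end{equation}
This implies
\[
\E[|z|^2\{Y-g(T)\}^2]\le\sqrt2\,\E\{|z|^2m^*(1-m^*)\}\le\sqrt2\,\E\{|z|^2\Var(Y\mid Q)\},
\]
and part (i) then follows from \eqref{eq:reduce} and \eqref{eq:eff}.

The square is convex and $t(1-t)$ is concave. By Jensen's inequality, it suffices to prove \eqref{eq:goal} with $(m_\ell,g_\ell)$ in place of $(m^*,g)$, for fixed $\ell$ and conditionally on $\sigma$. Both $(m_\ell-g_\ell)^2$ and $m_\ell(1-m_\ell)$ are then even functions of $\xi$. Given $\sigma$, the vector $(z,\xi)$ is Gaussian, so $\E(|z|^2\mid\sigma,|\xi|)=c_0+c_1\xi^2$ with $c_0,c_1\ge0$. We need only prove that
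\begin{equation}
\E\{\omega(m_\ell-g_\ell)^2\}\le(\sqrt2-1)\E\{\omega m_\ell(1-m_\ell)\},
\qquad \omega\in\{1,\xi^2\},
\label{eq:goal2}
\end{equation}
for all fixed $\sigma,\ell>0$.

\step{Step 2: Proof of \eqref{eq:goal2}.}
Use the notation of Lemma~\ref{lem:gauss} with $\lambda=a\sigma/(b^2\sigma^2+\ell^2)^{1/2}$. Then
\[
s^2=\frac{b^2\sigma^2+\ell^2}{(a^2+b^2)\sigma^2+\ell^2}\ge3q .
\]
Put $\kappa=(b^2\sigma^2+\ell^2)^{1/2}/\ell\ge1$, $y_0=\bar\Phi(\kappa\lambda|\xi|)$ and $y=\max(y_0,q)$. We have
\[
y_0\le x\le1/2,\qquad |m_\ell-g_\ell|=|x-y|,\qquad m_\ell(1-m_\ell)=x(1-x).
\]
Either $y=q$ or $q<y\le x$, so $|x-y|\le|x-q|$. If $q\ge s^2/4$, Lemma~\ref{lem:gauss}(ii) therefore gives \eqref{eq:goal2}.

Suppose instead that $q<s^2/4$. Then $b^2\sigma^2<\frac34(b^2\sigma^2+\ell^2)$, which means that $\kappa<2$. Since $t\phi(t)\le\phi(1)$,
\[
x-y_0=\int_{\lambda|\xi|}^{\kappa\lambda|\xi|}\phi(t)\,dt\le\phi(1)\log2<0.17 .
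\]
When $x\ge q$, we have $y_0\le y\le x$, and hence
\[
(x-y)^2\le\min(x,0.17)^2\le(17/83)\,x(1-x)\le0.21\,x(1-x).
\]
When $x<q$, we have $y=q$, and hence $(x-y)^2\le q^2(1-2x)^2=q^2\{1-4x(1-x)\}$. As $\E\omega=1$, these bounds give
\[
\E\{\omega(x-y)^2\}\le0.21\,b_\omega+q^2(1-4b_\omega).
\]
The maximum of $s-3s^4/4$ on $[0,1]$ is $3^{2/3}/4<0.53$. By Lemma~\ref{lem:gauss}(i),
\[
q^2(1-4b_\omega)\le\frac{s^3}{16}\Bigl(s-\frac{3s^4}{4}\Bigr)\le0.18\,b_\omega .
\]
Since $0.21+0.18<\sqrt2-1$, this proves \eqref{eq:goal2} and part (i).

\step{Step 3: Examples for part (ii).}
The upper bounds in part (ii) follow from part (i) and Theorem~\ref{thm:two}. For the lower bounds, let $Z=(X^\top,W_1,W_2)^\top=\sigma G$. Here $G\in\mathbb R^{p+1}$ is either standard Gaussian or uniform on the sphere of radius $(p+1)^{1/2}$. Independently of $G$, let $\sigma$ take the values $\sigma_0e^{jd}$, $j=1,\ldots,M$, with probabilities proportional to $e^{-2jd}$. Choose $\sigma_0$ so that $\E\sigma^2=1$. For $\alpha\in(0,\pi/2)$, set
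\[
\tau(f)=W_1,\qquad \eta=p(W_1\cos\alpha+W_2\sin\alpha).
\]
By symmetry, $\theta^*=0$, $\mu=1/2$ and $z=4\Xt$. Also, $S$ is a function of $W_1$.

Let $\mathbb P^*$ have density $X_1^2$ with respect to $\mathbb P$. The coordinates of $X$ are exchangeable, and $X_j\{Y-g(W_1)\}$ has mean zero for each admissible $g$. Therefore
\begin{equation}
\frac{\tr R_\infty}{16(p-1)}\ge\inf_g\E^*\{Y-g(W_1)\}^2,\qquad
\frac{\tr R_\opt}{16(p-1)}\le\inf_g\E^*\{Y-g(Q)\}^2+\frac1{4(p-1)}.
\label{eq:tilt}
\end{equation}
Both infima may be restricted to functions with values in $[0,1]$.

Under $\mathbb P^*$, the scale $\sigma$ is uniform on its $M$ values and independent of $G$. Fix $(\alpha,d,M)$ and let $p\to\infty$. The law of $(G_p,G_{p+1},Y)$ and $\sigma$ converges in total variation to that of $(\xi,\xi',Y_0)$ and $\sigma$, where $Y_0=1\{\xi\cos\alpha+\xi'\sin\alpha>0\}$. In the spherical case this uses Scheff\'e's lemma: the density of $(G_p,G_{p+1})$ under $\mathbb P^*$ is proportional to $\{1-|u|^2/(p+1)\}_+^{(p-1)/2}$.

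\step{Step 4: Evaluation of the two risks.}
The first infimum in \eqref{eq:tilt} converges to $\E^*\Var^*(Y_0\mid\sigma\xi)$. Let $I$ indicate that $Y_0\ne1\{\xi>0\}$. Then $\mathbb P^*(I=1)=\alpha/\pi$, and the sign of $\xi$ is independent of $(I,|\xi|,\sigma)$. The limit thus equals $\E^*\Var^*(I\mid\log\sigma+\log|\xi|)$.

Now let $d\to0$ and $Md\to\infty$. Given either value of $I$, the variable $\log|\xi|$ has a fixed density. By continuity of translation in $L^1$, replacing $\log(\sigma/\sigma_0)$ by a uniform variable on $[0,Md]$ changes the law of $\log(\sigma/\sigma_0)+\log|\xi|$ by $o(1)$ in total variation. The resulting law is within $o(1)$ of the uniform law itself, because $Md\to\infty$. Hence $I$ is asymptotically independent of this sum in total variation, and the first risk tends to $(\alpha/\pi)(1-\alpha/\pi)$.

For the second infimum, again fix $(\alpha,d,M)$. Since $|Q|^2/p\to\sigma^2$ in $\mathbb P^*$-probability, we can recover $\sigma$ exactly from $Q$ with probability tending to one. In the Gaussian case, the predictor $\Phi(W_1\cot\alpha/\sigma)$ has limiting risk $\arcsin(2^{-1/2}\sin\alpha)/\pi$, by Lemma~\ref{lem:gauss}.

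In the spherical case we also recover $W_2^2=(p+1)\sigma^2-|Q|^2$. Predict $1/2$ if $|W_2|\sin\alpha>|W_1|\cos\alpha$, and predict $1\{W_1>0\}$ otherwise. The former event has limiting probability $2\alpha/\pi$, so the limiting risk is $\alpha/(2\pi)$.

The two suprema are therefore at least
\[
\frac{\alpha(1-\alpha/\pi)}{\arcsin(2^{-1/2}\sin\alpha)}
\qquad\text{and}\qquad 2(1-\alpha/\pi).
\]
These tend to $\sqrt2$ and $2$ as $\alpha\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:rigid}}

Use \eqref{eq:coords}, where now $b>0$. If $Z$ is Gaussian, then $U_{p+1}$ is independent of $U$. Hence $m$ is a function of $S$, and $e_\infty=1$.

Conversely, suppose that $e_\infty=1$. The scores \eqref{eq:class} with $K=\infty$, together with the constant vectors, span a closed subspace of $L^2$. By \eqref{eq:split}, $\Xt\{m-\beta\mu-g(U_1)\}$ is then constant for some $\beta$ and $g$. Since $\Xt$ contains an intercept and $X$ is nonconstant, $m=\beta\mu+g(U_1)$. Both $m$ and $g(U_1)$ are unchanged when $(U_2,\ldots,U_p)$ changes sign, while $\mu$ is a strictly increasing function of an affine function of $U$. Thus either $\beta=0$ or $\mu$ depends only on $U_1$. In both cases $m=g_0(U_1)$ for some $g_0$.

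Because $Z$ has no atom at its mean, $|U|>0$ almost surely. The direction $U/|U|$ is uniform and independent of $(|U|,U_{p+1})$. Let $\nu_r$ be the law of $U_{p+1}$ given $|U|=r$, and put
\[
H_r(u)=\int A'(\E\eta+au+by)\,\nu_r(dy).
\]
Given $|U|=r$, the variable $U_1$ has a positive density on $(-r,r)$, since $p\ge2$. Hence, for $r$ in a set of probability one, $H_r=g_0$ almost everywhere on $(-r,r)$.

The logistic function is bounded and holomorphic on a strip around the real axis, so each $H_r$ is real analytic. These functions therefore coincide on all of $\mathbb R$. Up to an affine change of variable, $H_r$ is the distribution function of a logistic variable minus $b$ times an independent draw from $\nu_r$. The logistic characteristic function $\pi t/\sinh(\pi t)$ has no real zeros, so $\nu_r$ does not depend on $r$.

Thus $U_{p+1}$ is independent of $U$. The characteristic generator $\chi$ of $Z$ then satisfies $\chi(u+v)=\chi(u)\chi(v)$ for $u,v\ge0$. As in Maxwell's characterization, $\chi$ is exponential and $Z$ is Gaussian. \qed

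\subsection{Proofs of Theorem~\ref{thm:region} and Corollary~\ref{cor:third}}

All the inequalities are homogeneous in $(\Delta,D)$, so in this subsection we divide both matrices by $1-\rho$.

\step{Step 1: Necessity.}
Let $h$ be the minimizing score. Put $V_0=z(m-\mu)$ and $V_1=V_0-J^{-1}h$. By \eqref{eq:split}, $\Delta=\Cov(V_0)$ and $D=\Cov(V_1)$. Both vectors are scalar multiples of $z$, and $\E V_0=0$. Hence $C=\Cov(V_0,V_1)=\E(V_0V_1^\top)$ is symmetric. Since $t=1$ minimizes $\tr R(th)$, we have $\tr\Cov(V_1,V_0-V_1)=0$. Thus
\begin{equation}
\begin{pmatrix}\Delta&C\\ C&D\end{pmatrix}\succeq0,\qquad \tr C=\tr D.
\label{eq:block}
\end{equation}
The rest is the extremal property of the geometric mean (Ando, 1979). With $C_0=\Delta^{-1/2}C\Delta^{-1/2}$, the Schur complement gives $C_0^2\preceq\Delta^{-1/2}D\Delta^{-1/2}$. The square root is operator monotone and $C_0\preceq(C_0^2)^{1/2}$, so $C\preceq\Delta\#D$. This proves \eqref{eq:geo}.

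\step{Step 2: Choice of moments for the converse.}
The matrix $C=\{\tr D/\tr(\Delta\#D)\}(\Delta\#D)$ satisfies \eqref{eq:block} with a positive definite block matrix. So does every nearby symmetric $C$ with the same trace. Put $\Gamma=\Delta-2C+D$ and $H=\Delta-C=(\Gamma+\Delta-D)/2$. By congruence,
\[
\begin{pmatrix}\Gamma&H\\ H&\Delta\end{pmatrix}\succ0,\qquad \tr H=\tr\Gamma .
\]
We can choose $C$ so that $(\Gamma^{-1}H\Gamma^{-1})_{11}\ne0$. Indeed, this entry is an analytic function of $\Gamma$ on the convex set $\{\Gamma\succ0:\tr\Gamma=\tr(\Delta-D)\}$. For diagonal $\Gamma$ it equals $\{\Gamma_{11}+(\Delta-D)_{11}\}/(2\Gamma_{11}^2)$, which is not identically zero because $p\ge2$. It therefore vanishes on no relatively open subset.

Set $v=1/(\Gamma^{-1})_{11}$, $J=v\Gamma^{-1}$ and $R=(\Sigma_\opt-\rho\Sigma_\lab)/(1-\rho)\succ0$. We claim that there are a finitely supported $X$ and real functions $\varphi$ and $\varsigma$ such that
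\begin{equation}
\E\left[\begin{pmatrix}1&\varphi(X)\\ \varphi(X)&\varphi(X)^2\end{pmatrix}\otimes\Xt\Xt^\top\right]
=\frac1v\begin{pmatrix}J\Gamma J&JHJ\\ JHJ&J\Delta J\end{pmatrix},\qquad
\E\{\varsigma(X)^2\Xt\Xt^\top\}=JRJ.
\label{eq:moments}
\end{equation}

Take a countable dense set of points $(x_i,\varphi_i)$ in $\mathbb R^{p-1}\times\mathbb R$ with distinct $x_i$. Let $\mathcal K$ be the convex cone generated by the matrices $(1,\varphi_i)^\top(1,\varphi_i)\otimes\widetilde x_i\widetilde x_i^\top$. It lies in the space of symmetric $2\times2$ block matrices with symmetric blocks. Its closure contains $uu^\top\otimes yy^\top$ for all $u\in\mathbb R^2$ and $y\in\mathbb R^p$.

Every positive definite matrix in this space, with blocks $P_0,P_1,P_2$, is a sum of such products. To see this, diagonalize simultaneously to obtain $P_0=\sum_jy_jy_j^\top$ and $P_1=\sum_jt_jy_jy_j^\top$. The remainder $P_2-\sum_jt_j^2y_jy_j^\top=P_2-P_1P_0^{-1}P_1$ is positive definite, and is supplied by products with $u=(0,1)^\top$. A convex set in finite dimensions contains the interior of its closure. Hence $\mathcal K$ contains every positive definite matrix in the space.

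For the same reason, $JRJ$ is a positive combination of finitely many $\widetilde x_i\widetilde x_i^\top$. Give each of these points a small positive mass, and subtract their contribution from the block matrix in \eqref{eq:moments}. The remainder is still positive definite, so it belongs to $\mathcal K$. This gives the first identity for a finitely supported measure, whose total mass is $J_{11}=1$. Its support contains the points needed to choose $\varsigma$ in the second identity.

\step{Step 3: The regression problem.}
Let $X$, $f$ and a fair random sign $\varepsilon$ be independent, with $f$ uniform on a symmetric interval and $\Var(f)=v$. Take $\tau(f)=f$ and
\[
Y=f\varphi(X)+\varsigma(X)\varepsilon .
\]
Then $\E(\Xt\Xt^\top)=J$, $\mu=0$, $m=f\varphi(X)$ and $S=f\E\varphi(X)$. Our choice of $C$ ensures that $\E\varphi(X)\ne0$. By \eqref{eq:moments}, $R_\opt=R$ and $\Cov(zm)=\Delta$, so the labelled-only and optimal covariances are as prescribed.

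The score $h=\Xt f$ belongs to \eqref{eq:class}. For every admissible function $g$,
\[
\tr\Cov\{z(m-f),zg(f)\}=\E\{fg(f)\}\tr(H-\Gamma)/v=0 .
\]
Thus $h$ minimizes the trace for every $K$, and $R_K-R_\opt=\Cov\{z(m-f)\}=\Delta-2H+\Gamma=D$.

Finally, choose $\beta\in\mathbb R^{p-1}$ so that the values of $\beta^\top X$ at distinct support points differ by more than the length of the range of $f$. Then $f+\beta^\top X$ determines $(f,X)$ and hence $m$. Its covariance with $m$ is $v\E\varphi(X)\ne0$. This proves Theorem~\ref{thm:region}.

\step{Step 4: The corollary.}
The identity $\tr C=\tr D$ in Step 1 does not require $\Delta\succ0$, and gives $\tr\Cov(V_1-V_0/2)=\tr\Delta/4$. Put $u=(c^\top\Delta c)^{1/2}$ and $t=(\tr\Delta)^{1/2}$. By the triangle inequality, $(c^\top Dc)^{1/2}\le(u+t)/2$. Hence
\[
c^\top(D-\Delta)c\le\frac{(u+t)^2}{4}-u^2=\frac{t^2}{3}-\frac34\Bigl(u-\frac t3\Bigr)^2\le\frac{t^2}{3}.
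\]
For sharpness, apply Theorem~\ref{thm:region}(ii) with $\Delta=\operatorname{diag}(1,8)$ and $D=(1-\epsilon)\operatorname{diag}(4,2)$. This is allowed because $\tr D=6(1-\epsilon)<6(1-\epsilon)^{1/2}=\tr(\Delta\#D)$. Take $c=(1,0)^\top$ and let $\epsilon\to0$. \qed

\subsection{Proof of the technical lemma}\label{sec:lemma}

Put $a_\omega=\E(\omega x)$ and $t=s^2$. The formula for bivariate normal orthant probabilities gives
\[
\pi a_1=\arcsin s,\qquad \pi b_1=\tfrac12\arccos(1-t)=\arcsin(s/\sqrt2).
\]
For bounded $H$, differentiating the normal density shows that $\E\{\xi^2H(\lambda\xi)\}=(1+\lambda\partial_\lambda)\E H(\lambda\xi)$. Since $\lambda\partial_\lambda=-s(1-t)\partial_s$,
\[
\pi a_{\xi^2}=\arcsin s-s(1-t)^{1/2}=\int_0^s\frac{2y^2\,dy}{(1-y^2)^{1/2}},\qquad
\sqrt2\pi b_{\xi^2}=\sqrt2\arcsin\frac{s}{\sqrt2}-\frac{s(1-t)}{(1-t/2)^{1/2}}.
\]
Write $(1-t/2)^{-1/2}=\sum_jc_jt^j=1+t/4+3t^2/32+\cdots$, where the $c_j$ are positive and decreasing. Then
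\[
\sqrt2\pi b_{\xi^2}=\sum_{j\ge1}\{c_{j-1}-c_j+c_j/(2j+1)\}s^{2j+1}
\]
has positive coefficients. Keeping the leading terms gives
\begin{equation}
\sqrt2\pi b_1\ge s,\qquad \sqrt2\pi b_{\xi^2}\ge s^3\Bigl(\frac56+\frac{7t}{40}\Bigr).
\label{eq:blow}
\end{equation}
Part (i) follows, because $5/(6\sqrt2\pi)>3/16$.

The power series of $\pi a_1$ and $\pi a_{\xi^2}$ also have nonnegative coefficients, which in each case sum to $\pi/2$. Since $\pi/2-7/6<0.41$ and $\pi/2-13/15<0.71$,
\begin{equation}
\pi a_1\le s\Bigl(1+\frac t6+0.41t^2\Bigr),\qquad
\pi a_{\xi^2}\le s^3\Bigl(\frac23+\frac t5+0.71t^2\Bigr).
\label{eq:aup}
\end{equation}
Adding $b_\omega$ to both sides shows that part (ii) is equivalent to
\[
L_\omega(q):=\pi a_\omega(1-2q)+\pi q^2\le\sqrt2\pi b_\omega .
\]
The left side is convex in $q$, so it suffices to check $q=t/4$ and $q=t/3$.

For $\omega=1$, inequality \eqref{eq:aup} and $t^{3/2}\le t$ give
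\begin{align*}
L_1(t/4)/s&\le1+t(-0.136+0.327t-0.205t^2),\\
L_1(t/3)/s&\le1+t(-0.15+0.30t-0.27t^2).
\end{align*}
Both quadratics in parentheses have negative discriminant, so both right sides are at most one. By \eqref{eq:blow}, this is the required bound.

For $\omega=\xi^2$, use \eqref{eq:aup} and bound each quadratic in parentheses by its maximum:
\begin{align*}
L_{\xi^2}(t/4)/s^3&\le\tfrac23+0.2s+t\bigl(-\tfrac2{15}+0.61t-0.355t^2\bigr)
\le\tfrac23+0.2s+0.129t,\\
L_{\xi^2}(t/3)/s^3&\le\tfrac23+0.35s+t\bigl(-\tfrac{11}{45}+0.577t-0.473t^2\bigr)
\le\tfrac23+0.35s-0.068t.
\end{align*}
On $[0,1]$ we have $0.2s-0.046s^2\le0.154$ and $0.35s-0.243s^2\le0.127$, and both numbers are below $1/6$. Hence both right sides are at most $5/6+7t/40$. Comparison with \eqref{eq:blow} completes the proof. \qed

\end{document}
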